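# The Anomalous Diffusion Exponent of SGD in Nonlinear Networks with Power-Law Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained network keeps moving under stochastic gradient descent (SGD), and its squared displacement after $n$ steps is observed to grow like $n^c$. Kunin et al. (2021) modeled this motion with a quadratic loss and a Langevin equation, but left $c$ undetermined. We determine $c$ for discrete SGD with momentum, at a fixed learning rate and batch size, in smooth nonlinear networks of finite width and any depth. We assume fresh Gaussian inputs with covariance eigenvalues of order $l^{-a}$, $a>1$, a teacher of finite norm, no weight decay in the first layer, and an ergodic steady state satisfying moment conditions.

Suppose the gradient noise is nondegenerate with finite variance and individual weights are bounded in probability. Then the time-averaged curvature is necessarily positive definite, the slow modes share one Gaussian limit law, and the squared displacement of a single run is asymptotic in probability to $\mathcal D n^{1/a}$, with $\mathcal D$ explicit. Steady states with positive curvature exist for logistic regression at every learning rate, and for constrained deep networks with a strong enough activation penalty at small learning rates.

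If instead the squared gradient has tail index $\tau\in(1/2,1)$, its partial sums grow at the corresponding rate, and the averaged curvature is positive definite, then $c=1/a+1/\tau-1\le1$. In an explicit two-branch network without momentum, $\tau$ solves a scalar equation in the learning rate and batch size, and $c$ takes every value in $[1/a,1)$.

## 1 Introduction

Convergence of the loss does not bring the parameters to rest. Kunin et al. (2021) resumed the training of ImageNet models and found that the squared distance from the starting point follows a power law whose fitted exponent varies with the hyperparameters. Their theory rests on four assumptions: Gaussian gradient noise, a continuous-time model, a noise covariance proportional to the Hessian, and a quadratic loss. It predicts an isotropic modified loss. It also expresses the displacement as a sum over damped oscillators, from which they could not extract the exponent.

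Two obstacles stand in the way. A stationary process in finite dimension has tight displacement, so a true exponent requires infinitely many modes. A displacement that grows without bound also leaves every neighborhood in which a Taylor expansion of the loss could be justified.

We remove all four assumptions and work instead with Gaussian inputs and a steady state. Each input mode of the first layer then obeys an exact linear equation whose random coefficients are supplied by the whole nonlinear network. Slow modes average these coefficients, and this yields closed formulas however the fast modes behave. The paper proceeds as follows:

1. We show that, for any data distribution, a first layer whose pre-activations and gradients have bounded second moments is never superdiffusive (section 2).
2. We review earlier work (section 3), then state our assumptions and derive the mode equation (section 4).
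3. In steady states with nondegenerate noise of finite variance, we prove that bounded weights force positive averaged curvature, and we identify the modified loss (section 5).
4. With finite variance and positive averaged curvature, we prove $c=1/a$ and find the prefactor and the limiting shape of the trajectory. We also construct such steady states (section 6).
5. We find the exponent under heavy-tailed gradients, given a growth condition on their partial sums, and exhibit a network in which it varies continuously with the learning rate (section 7).

## 2 A Speed Limit on the Limiting Dynamics of SGD

Consider a network that reads an input $x\in\ell^2$ through a first layer $z=Wx\in\mathbb R^k$. In the eigenbasis of $H=\mathbb E[xx^\intercal]$, write $x_l=\sqrt{\rho_l}\,\xi_l$, where $\rho_1\ge\rho_2\ge\dots>0$ and $\sum_l\rho_l<\infty$. The column $w_l\in\mathbb R^k$ of $W$ is the $l$-th *mode*. We use two norms,
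$$\|W\|^2=\sum_l|w_l|^2,\qquad \|W\|_H^2=\sum_l\rho_l|w_l|^2=\mathbb E|Wx|^2 .$$
The remaining state variables, such as deeper layers and their momentum buffers, form a finite-dimensional vector $\phi$. It may be updated by any fixed function of the current state and batch. We set $\theta=(W,\phi)$ and $\Delta_n=\theta_n-\theta_0$.

Let $b=\nabla_z\ell\in\mathbb R^k$ be the backpropagated gradient of one example. Each step draws $S$ fresh independent examples. With learning rate $\eta>0$ and momentum $\beta\in[0,1)$, the update is
$$g_{l,t}=\frac{\sqrt{\rho_l}}{S}\sum_{i=1}^S b_{t,i}\,\xi_{l,t,i},\qquad v_{t+1}=\beta v_t-g_t,\qquad W_{t+1}=W_t+\eta v_{t+1}.$$
We write $\mathbb E_t$ for expectation given everything before batch $t$ is drawn. Put $\gamma=\eta/(1-\beta)$ and $y_t=W_t+\gamma\beta v_t$. Then
$$y_{t+1}=y_t-\gamma g_t. \tag{1}$$

**Proposition 1 (Speed Limit).** *For any data distribution, suppose that $\mathbb E\|v_0\|^2$, $\sup_t\mathbb E\|W_t-W_0\|_H^2$ and $\sup_t\mathbb E[|b_{t,1}|^2(1+\|x_{t,1}\|^2)]$ are finite. Then $\mathbb E\|W_n-W_0\|^2\le Cn$.*

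*Proof.* Modes with $\rho_l>1/n$ contribute at most $n\|W_n-W_0\|_H^2$. Let $P$ project on the other modes. The $\xi_l$ are orthonormal in $L^2$, so Bessel's inequality gives $\|P\,\mathbb E_tg_t\|^2\le n^{-1}\mathbb E_t|b|^2$. Hence $\sum_{t<n}P\,\mathbb E_tg_t$ has second moment $O(n)$. So does the martingale $\sum_{t<n}P(g_t-\mathbb E_tg_t)$. Since $v_t$ is bounded in $L^2$, equation (1) completes the proof. ∎

The question is therefore which exponents $c\le1$ occur, and what selects them.

## 3 Related Work

**Empirical exploration.** Anomalous diffusion during training was reported by Hoffer et al. (2017), Baity-Jesi et al. (2018), Chen et al. (2020) and Kunin et al. (2021). Hennick and De Baerdemacker (2025) model it by postulating a fractional Fokker–Planck equation. Ignashin et al. (2026) observe that confined and diffusing Hessian directions coexist.

**Limiting dynamics.** The Ornstein–Uhlenbeck (OU) description of SGD is due to Mandt et al. (2016). Chaudhari and Soatto (2018) proposed a modified loss with probability currents. The rigorous nonlinear results of Li et al. (2022) and Azizian et al. (2024) concern finite dimension and vanishing learning rate.

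**Power-law least squares.** Second moments of SGD in this setting are well understood (Dieuleveut and Bach, 2016; Velikanov et al., 2023). About $n^{1/a}$ modes equilibrate in $n$ steps. The exponent $1/a$ for the *mean* displacement in mean-square stable *linear* regression is implicit in that theory, and we do not claim it as new.

**Gaussian inputs.** Gaussian integration by parts has been used to close the equations of online learning since Saad and Solla (1995). Ben Arous et al. (2022) and Collins-Woodfin et al. (2023) obtain rigorous limits, the latter for general covariance. Their step size vanishes with the dimension, and their rescaled time horizon is bounded. We use the same identity at fixed step size and unbounded times, together with averaging in the spirit of Khasminskii (1966). That superposed autoregressions produce fractional processes goes back to Granger (1980).

**Heavy tails.** Multiplicative noise creates power-law tails (Kesten, 1973). Gürbüzbalaban et al. (2021) and Damek and Mentemeier (2024) apply this to SGD in finite dimension. Theorem 3 has an analogue in directed polymers, where Junk (2022) expresses a fluctuation exponent through a critical moment. The moment bound in appendix F borrows the fractional-moment idea of Derrida et al. (2009).

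## 4 Modeling SGD by an Exact Equation for Each Mode

**Assumption 1 (Power-Law Gaussian Inputs).** *The $\xi_l$ are independent standard Gaussians, and $l^a\rho_l\to\Lambda\in(0,\infty)$ for some $a>1$. The loss of an example is $\ell(z,z^*,\omega,\phi)$. Here $z^*=Ux$ is the finite-dimensional output of a teacher with columns $u_l$ and $\|U\|<\infty$, and $\omega$ is independent of $x$.*

**Assumption 2 (Smoothness).** *For each $\phi$, the function $\bar b=\mathbb E_\omega b$ is a gradient in $z$ and is $C^1$ in $(z,z^*)$. This function, its first derivatives and $\mathbb E_\omega|b|^4$ grow at most polynomially in $(z,z^*)$.*

No convexity is required. The network enters the analysis only through
$$K_t=\mathbb E_t[\partial_z\bar b],\qquad J_t=\mathbb E_t[\partial_{z^*}\bar b],\qquad \Sigma_t=\mathbb E_t[bb^\intercal],\qquad q_t=(\mathbb E_t|b|^4)^{1/2}.$$
The symmetric $k\times k$ matrix $K_t$ is the expected Hessian of the loss in the pre-activations. It may be indefinite.

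**Assumption 3 (Steady State of Order $p$).** *Here $p\in(1/2,1]$. The sequence of states and batches, indexed by $t\in\mathbb Z$, is stationary and ergodic, and $\|W_0\|_H<\infty$ almost surely. The matrices $K_0$ and $J_0$ have moments of every order, and $\mathbb E q_0^p<\infty$.*

All results below are under Assumptions 1–3. Order $p=1$ is the finite-variance case. We write $\bar K=\mathbb EK_0$ and, when $p=1$, $\bar\Sigma=\mathbb E\Sigma_0$. In a steady state $\|W_0\|$ is typically infinite, but $\|\Delta_n\|$ is finite. This models resuming the training of a network that has already been trained for a very long time.

**The mode equation.** Gaussian integration by parts gives $\mathbb E_t[b\,\xi_l]=\sqrt{\rho_l}\,(K_tw_{l,t}+J_tu_l)$. With $\varepsilon_l=\gamma\rho_l$, equation (1) becomes
$$y_{l,t+1}=(I-\varepsilon_lK_t)\,y_{l,t}-\varepsilon_l\,r_{l,t}-\gamma\sqrt{\rho_l}\,\zeta_{l,t}, \tag{2}$$
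where
$$r_{l,t}=J_tu_l-\gamma\beta K_tv_{l,t},\qquad \zeta_{l,t}=\frac1S\sum_ib_{t,i}\xi_{l,t,i}-\mathbb E_t[b\,\xi_l].$$
Equation (2) is exact. Its coefficients depend on all the modes and all the past noise, so it does not decouple the dynamics.

Cauchy–Schwarz gives $\mathbb E_t\|g_t\|^2\le Cq_t$, and stationarity gives $v_t=-\sum_{i\ge0}\beta^ig_{t-1-i}$. Hence $\|v_0\|\in L^{2p}$. By Hölder's inequality, $\mathbb E\|r_0\|<\infty$.

## 5 Slow Modes of a Nonlinear Network Follow One Modified Loss

When $\bar K\succ0$, let $V$ solve the Lyapunov equation
$$\bar KV+V\bar K=\frac{\eta}{S(1-\beta)}\,\bar\Sigma. \tag{3}$$

**Theorem 1 (Modified Loss).** *In a steady state of order 1 with $\bar\Sigma\succ0$, the following are equivalent:*

*(i) $\bar K\succ0$.*

*(ii) The laws of $w_{l,0}$ are tight along some infinite sequence of modes $l$.*

*When they hold, the process $t\mapsto w_{l,\lfloor t/\varepsilon_l\rfloor}$ converges in finite-dimensional distributions, as $l\to\infty$, to the stationary solution of*
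$$dY=-\bar KY\,dt+(\gamma\bar\Sigma/S)^{1/2}dB, \tag{4}$$
*whose marginal is $\mathcal N(0,V)$. Moreover, $N^{-1}\sum_{l\le N}w_{l,0}w_{l,0}^\intercal\to V$ in probability.*

The proof is in appendices C and D.

**Negative curvature.** Kunin et al. (2021, appendix C) point out that trained networks have negative Hessian eigenvalues, contrary to their assumptions. Theorem 1 shows that the slow modes need only positivity of the time average $\bar K$. That positivity is a *consequence* of the weights being of order one.

**Isotropy.** The curvature $\rho_l\bar K$ felt by mode $l$ tends to zero. Nevertheless, every slow mode samples the same modified loss $\frac12w^\intercal V^{-1}w$. Isotropy across input directions thus holds without the fast modes being near a minimum. If $\bar\Sigma=\sigma^2\bar K$, then $V=\frac{\eta\sigma^2}{2S(1-\beta)}I$, which is the value predicted by the linear theory.

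**Probability currents.** The lagged covariance of (4) is $e^{-t\bar K}V$. It is symmetric for all $t$ exactly when $\bar K$ and $\bar\Sigma$ commute. Otherwise the slow modes break detailed balance, and the current circulates among the hidden units.

## 6 The Input Spectrum Determines the Diffusion Exponent

**Theorem 2 (Anomalous Diffusion).** *In a steady state of order 1 with $\bar K\succ0$, for all real $s$ and $t$,*
$$n^{-1/a}\,\big\|\theta_{\lfloor nt\rfloor}-\theta_{\lfloor ns\rfloor}\big\|^2\longrightarrow\mathcal D\,|t-s|^{1/a}\quad\text{in probability},$$
*where*
$$\mathcal D=\Gamma\!\left(1-\tfrac1a\right)\frac{\Lambda^{1/a}}{S}\left(\frac{\eta}{1-\beta}\right)^{1+1/a}\operatorname{tr}\!\left(\bar K^{1/a-1}\bar\Sigma\right).$$
*In particular, $\mathcal D>0$ unless $b=0$ almost surely.*

The proof is in appendix D. The architecture, the task and the hyperparameters affect $\mathcal D$, partly through $\bar K$ and $\bar\Sigma$. They do not affect the exponent.

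**Shape of the trajectory.** The limit is deterministic, so it describes a single run. By polarization, the rescaled inner products $\langle\Delta_{\lfloor ns\rfloor},\Delta_{\lfloor nt\rfloor}\rangle$ converge to $\frac{\mathcal D}{2}(|s|^{1/a}+|t|^{1/a}-|t-s|^{1/a})$. Projected on an independent standard Gaussian direction, the rescaled trajectory therefore converges in finite-dimensional distributions to a fractional Brownian motion with Hurst index $1/(2a)$.

**Existence of steady states.** The hypotheses can be verified in the following classes (appendix E).

**Proposition 2.** *Under Assumptions 1 and 2, a steady state of order 1 with $\bar K\succ0$ exists in each of these cases.*

*(a) Multinomial logistic regression with a reference class and labels drawn from a logistic teacher, for every $\eta$, $\beta$ and $S$. Here also $\bar\Sigma\succ0$.*

*(b) Losses $\ell=\ell_0+\frac\mu2|z|^2$, for all sufficiently small $\eta$, under the following conditions. The vector $\phi$ stays in a compact set. Its update and $\nabla_z\ell_0$ are continuous in $\phi$ and the pre-activations. Finally, $\nabla_z\ell_0$ and the first derivatives of $\mathbb E_\omega\nabla_z\ell_0$ in $(z,z^*)$ are bounded, and $\partial_z\mathbb E_\omega\nabla_z\ell_0\succeq-\mu_0I$ with $\mu_0<\mu$.*

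Case (a) includes learning rates at which the minimizer is linearly unstable. Case (b) includes tanh networks of any depth with cross-entropy loss and a logistic teacher, when the deeper layers are trained by SGD projected on a ball.

## 7 Heavy Tails Let the Hyperparameters Change the Exponent

By Theorem 2, a steady state with $\bar K\succ0$ and nonzero noise can have $c\ne1/a$ only if $\mathbb Eq_0=\infty$. Define
$$\hat\Sigma_t=\frac1S\sum_ib_{t,i}b_{t,i}^\intercal,\qquad Q_n=\sum_{0\le t<n}\operatorname{tr}\hat\Sigma_t .$$

**Theorem 3 (Heavy-Tailed Diffusion).** *Let $\tau\in(1/2,1]$. Consider a steady state with $\bar K\succ0$ that has order $p$ for every $p\in(1/2,\tau)$. Suppose that $\mathbb P(Q_n\ge n^{1/\tau-\delta})\to1$ for every $\delta>0$. Then*
$$\frac{\log\|\Delta_n\|^2}{\log n}\longrightarrow c=\frac1a+\frac1\tau-1\quad\text{in probability},$$
*and necessarily $c\le1$.*

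The condition on $Q_n$ says that gradient spikes are as large as the tail index $\tau$ allows. We verify every hypothesis in a network whose inputs and labels are all Gaussian, so that SGD itself generates the heavy tail.

**A two-branch network.** Take $k=1$, $\beta=0$ and $\rho_l=l^{-a}/4$. Add a linear branch with scalar weight $\phi$ on one more standard Gaussian input $x_0$. The labels are $\sigma\epsilon$, with $\sigma>0$ and $\epsilon$ an independent standard Gaussian. Both branches are trained by SGD on
$$\ell=\tfrac12(\phi x_0+\sin z-\sigma\epsilon)^2+\tfrac\mu2z^2 .$$
Let $S\chi$ be a chi-squared variable with $S$ degrees of freedom. For $\alpha\in[1,2]$, let $\eta(\alpha)$ be the positive root of
$$\mathbb E|1-\eta\chi|^\alpha=1. \tag{5}$$
This root is unique, continuous and strictly decreasing in $\alpha$, and $\eta(2)=2S/(S+2)$. Put $\alpha_*=2a/(2a-1)$.

**Theorem 4 (A Continuum of Exponents).** *For every $\alpha_1\in(\alpha_*,2)$ and all sufficiently small $\mu>0$, the two-branch network has a steady state in which $\log\|\Delta_n\|^2/\log n$ converges in probability to*
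$$c=\begin{cases}\dfrac1a & \text{if } 0<\eta<\eta(2),\\[2mm] \dfrac1a+\dfrac2\alpha-1 & \text{if } \eta=\eta(\alpha),\ \alpha\in[\alpha_1,2).\end{cases}$$

The proof is in appendix F. Past the threshold $\eta(2)$, the exponent increases continuously with the learning rate, and it depends on the batch size through (5). It tends to the speed limit $c=1$ as $\alpha\downarrow\alpha_*$.

## 8 Discussion

**Significance.** Under our assumptions, anomalous diffusion is a property of the exact algorithm on a nonlinear loss. The exponent has two sources: the input spectrum contributes $1/a$, and gradient spikes contribute $1/\tau-1$. The three exponents $a$, $\tau$ and $c$ can be measured separately, so the relation between them can be tested.

**Originality.** Kunin et al. (2021) attributed the exponent to damped oscillations in phase space. In Theorem 2, momentum enters only through $\eta/(1-\beta)$ and the averages $\bar K,\bar\Sigma$. Under the hypotheses of Theorems 2 and 3, the superdiffusive exponents that they fitted cannot persist asymptotically. Nor can a dependence of $c$ on the hyperparameters, as long as the variance is finite. We know of no earlier derivation of an asymptotic anomalous exponent for a nonlinear network at fixed learning rate.

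**Limitations.** Only the first layer is infinite-dimensional. Beyond Proposition 1, the inputs are Gaussian and the loss is smooth. Outside Proposition 2 and Theorem 4, the steady state is assumed, and we do not prove convergence to it from a given initialization. We also do not know whether stationarity and nondegenerate noise alone imply $\bar K\succ0$. The network of Theorem 4 was chosen so that its tail index can be computed exactly. Our results do not account for finite-time fits in ResNets, where all layers are large.

## Appendix A: The Gradient Noise in Many Modes

Constants $C$ and $\kappa>0$ do not depend on $n$, $j$ or $l$. We use the Burkholder–Lenglart inequality (Burkholder, 1973; Lenglart, 1977). For a Hilbert-valued martingale $M$ started at zero and $0<r\le2$, it states that $\mathbb E\sup\|M\|^r\le C_r\mathbb E\langle M\rangle^{r/2}$, where $\langle M\rangle$ sums the conditional second moments of the increments.

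For a family $F=(F_l)$ of $k\times k$ matrices acting mode by mode, put $\|F\|_\infty=\sup_l\|F_l\|$ and $\|F\|_2^2=\sum_l\|F_l\|^2$.

**Lemma 1.** *In a steady state of order $p$, let $F_s$ be deterministic families with $\sum_s\|F_s\|_2^{2p}<\infty$. Put $Z=\sum_sF_s\zeta_s$ and $T_s=\sum_lF_{l,s}^\intercal F_{l,s}$. Then*
$$\mathbb E\|Z\|^{2p}\le C\sum_s\|F_s\|_2^{2p}, \tag{6}$$
$$\mathbb E\Big|\|Z\|^2-\frac1S\sum_s\operatorname{tr}(T_s\hat\Sigma_s)\Big|^p\le C\Big(\sum_s\|F_s\|_\infty^{2p}\Big)^{1/2}\Big(\sum_s\|F_s\|_2^{2p}\Big)^{1/2}. \tag{7}$$

*Proof.* It suffices to treat finite sums. Cauchy–Schwarz and Gaussian fourth moments give
$$\mathbb E_s\|F\zeta_s\|^2\le Cq_s\|F\|_2^2,\qquad \mathbb E_s\langle f,\zeta_s\rangle^2\le Cq_s\|f\|^2 .$$
The first bound, the martingale inequality and subadditivity of $x\mapsto x^p$ prove (6). They also prove it for $\sup_s\|Z_{<s}\|$, where $Z_{<s}$ denotes the partial sum.

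Next, expand $\|Z\|^2=\sum_s\|F_s\zeta_s\|^2+2\sum_s\langle Z_{<s},F_s\zeta_s\rangle$. The second sum is a martingale with bracket at most $C\sup_s\|Z_{<s}\|^2\sum_sq_s\|F_s\|_\infty^2$. The martingale inequality and Cauchy–Schwarz bound its $p$-th moment by the right side of (7).

For the first sum, fix $s$ and put $N_l=S^{-1}\sum_ib_i\xi_{l,i}$. Then
$$\|FN\|^2=S^{-2}\sum_{i,i'}b_i^\intercal\Big(\sum_lF_l^\intercal F_l\,\xi_{l,i}\xi_{l,i'}\Big)b_{i'} .$$
The matrix in parentheses differs from $\mathbf 1_{i=i'}T$ by at most $C(\sum_l\|F_l\|^4)^{1/2}\le C\|F\|_\infty\|F\|_2$ in $L^2$. Also $\zeta_s=N-\mathbb E_sN$, and $\|\mathbb E_sN\|^2\le q_s$ by Bessel's inequality. Therefore
$$\mathbb E_s\big|\|F\zeta_s\|^2-S^{-1}\operatorname{tr}(T\hat\Sigma_s)\big|\le Cq_s\|F\|_\infty\|F\|_2 .$$
Take $p$-th powers, sum over $s$, and apply Cauchy–Schwarz. ∎

## Appendix B: Averaging the Curvature

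In this appendix the steady state has order $p$ and $\bar K\succ0$. Let $P_j$ project on the *shell* $\{l:2^{-j-1}<\rho_l\le2^{-j}\}$. We consider $j\ge j_0$, with $j_0$ large, and define
$$c_p=\tfrac1a+\tfrac1p-1\in(0,2),\qquad d_j=\sum_{l\in\text{shell }j}\rho_l\asymp2^{-j(1-1/a)},\qquad h_j^2=2^{j/p}d_j\asymp2^{jc_p}.$$
On these shells, define the stationary averaged process and its error,
$$\hat y_{l,t}=-\gamma\sqrt{\rho_l}\sum_{s<t}(I-\varepsilon_l\bar K)^{t-1-s}\zeta_{l,s},\qquad e_t=y_t-\hat y_t .$$
Inequality (6) and the recursion for $\hat y$ give
$$\|P_j\hat y_0\|_{L^{2p}}\le Ch_j,\qquad \|P_j(\hat y_n-\hat y_0)\|_{L^{2p}}\le Ch_j\min(1,n2^{-j})^{1/(2p)}. \tag{8}$$
By (2), the error satisfies
$$e_{l,t+1}=(I-\varepsilon_lK_t)e_{l,t}-\varepsilon_l\big[(K_t-\bar K)\hat y_{l,t}+r_{l,t}\big]. \tag{9}$$
The propagator of (9) is correlated with the noise, so we estimate it pathwise. For a window of $m$ consecutive times, write $A=\sum\|K_t\|$ and $G=\|\sum(K_t-\bar K)\|$. The ergodic theorem gives $G/m\to0$ in every $L^r$ with $r<\infty$.

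**Lemma 2.** *Let $\Phi_{l,s}=(I-\varepsilon_lK_{-1})\cdots(I-\varepsilon_lK_{-s})$. For $j_0$ large, there is an almost surely finite $R\ge1$ such that $\|\Phi_{l,s}\|\le Re^{-\kappa\varepsilon_ls}$ for all $s\ge0$ and all $l$ in shells $j\ge j_0$.*

*Proof.* Let $\lambda$ be the least eigenvalue of $\bar K$, and let $M$ be the product of the matrices $I-\varepsilon K_t$ over a window. If $\varepsilon m\|\bar K\|\le1$, then
$$\log\|M\|\le-\varepsilon m\lambda+\varepsilon G+2\varepsilon^2A^2 .$$
For $\varepsilon A\le1$, this follows by expanding the product. For $\varepsilon A>1$, it follows from $\log\|M\|\le\varepsilon A$ and $m\lambda\le A+G$.

Choose $m$ and then $\varepsilon_0\le1/(m\|\bar K\|)$ so that $f=G+2\varepsilon_0A^2$ has mean at most $m\lambda/2$. Cut $\{-s,\dots,-1\}$ into windows and average the resulting bound over the $m$ possible offsets. For $\varepsilon_l\le\varepsilon_0$ this gives
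$$\log\|\Phi_{l,s}\|\le\varepsilon_l\Big[-\lambda(s-2m)+\frac1m\sum_{\text{all windows}}f+A_{\rm first}+A_{\rm last}\Big],$$
where the last two terms sum $\|K_t\|$ over the first and last $m$ times. The bracket does not depend on $l$. By Birkhoff's theorem, it is at most $R'-\lambda s/4$ for some finite random $R'\ge0$. Take $R=e^{\varepsilon_0R'}$. ∎

**Lemma 3.** *As $j\to\infty$, $\mathbb E[\|P_je_0\|/R]=o(h_j)$.*

*Proof.* Iterate (9) from time $-N$. The boundary term vanishes in probability as $N\to\infty$, because $\Phi_{l,N}\to0$ and $e_{l,-N}$ is stationary. Thus
$$e_{l,0}=-\varepsilon_l\sum_{s\ge0}\Phi_{l,s}\big[(K_{-s-1}-\bar K)\hat y_{l,-s-1}+r_{l,-s-1}\big]. \tag{10}$$
After division by $R$, the terms in $r$ have mean norm $O(1)=o(h_j)$ on shell $j$.

Split the remaining sum into windows $im\le s<(i+1)m$, with $m$ arbitrary. In window $i$, telescoping and Lemma 2 give $\|\Phi_{l,s}-\Phi_{l,im}\|\le\varepsilon_lRe^{-\kappa\varepsilon_lim}A_i$. Freeze $\Phi$ and $\hat y$ at $s=im$, and write $\hat y^{(i)}=P_j\hat y_{-im-1}$. The sum over the window has norm at most $Re^{-\kappa\gamma2^{-j-1}im}$ times
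$$G_i\|\hat y^{(i)}\|+(A_i+m\|\bar K\|)\Big(\gamma2^{-j}A_i\|\hat y^{(i)}\|+\max_s\|P_j\hat y_{-s-1}-\hat y^{(i)}\|\Big).$$
Let $r$ be the exponent conjugate to $2p$. By Hölder's inequality and (8), this expression has mean at most $Ch_j(\|G\|_{L^r}+C_m2^{-j/2})$. Multiplying by $\gamma2^{-j}$ and summing over $i$ gives
$$\limsup_{j\to\infty}h_j^{-1}\,\mathbb E[\|P_je_0\|/R]\le C\|G\|_{L^r}/m .$$
Now let $m\to\infty$. ∎

Write $X_{j,n}=O_*(x_{j,n})$ if $X_{j,n}\le R_nY_{j,n}$, where $(R_n)$ is tight and does not depend on $j$, and $\mathbb EY_{j,n}\le x_{j,n}$. Such bounds can be summed over $j$.

**Lemma 4.** *For $2^j\ge n$, both $\|P_j(e_n-e_0)\|$ and $\|P_j(y_n-y_0+\gamma H^{1/2}\sum_{0\le s<n}\zeta_s)\|$ are $O_*(n2^{-j}h_j)$.*

*Proof.* Put
$$A=\sum_{0\le s<n}\|K_s\|,\qquad X=\sum_{0\le s<n}\big[(\|K_s\|+\|\bar K\|)\|P_j\hat y_s\|+\|r_s\|\big].$$
Then $A/n$ is tight and $\mathbb EX\le Cnh_j$. Gronwall's inequality applied to (9) gives
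$$\max_{s\le n}\|P_je_s\|\le e^{\gamma A/n}\big(\|P_je_0\|+\gamma X/n\big),$$
which is $O_*(h_j)$ by Lemma 3. By (9) and (2), each quantity in the statement is at most $\gamma2^{-j}(A\max_{s\le n}\|P_je_s\|+X)$. ∎

## Appendix C: The Limit of a Single Mode

Here $p=1$, and no sign is assumed for $\bar K$.

**Lemma 5.** *Let $l\to\infty$ along a sequence on which $y_{l,0}$ converges in law. Then $Y^l(t)=y_{l,\lfloor t/\varepsilon_l\rfloor}$ converges in law, locally uniformly in $t\ge0$, to a solution of (4) with $B$ independent of $Y(0)$.*

*Proof.* We have
$$S\,\mathbb E_s[\zeta_{l,s}\zeta_{l,s}^\intercal]=\mathbb E_s[bb^\intercal\xi_l^2]-\mathbb E_s[b\xi_l]\,\mathbb E_s[b\xi_l]^\intercal .$$
The sequences $(\xi_l)$ and $((\xi_l^2-1)/\sqrt2)$ are orthonormal, so the right side tends to $\Sigma_s$ as $l\to\infty$. It is dominated by $Cq_s$, so the convergence holds in $L^1$. Hölder's inequality gives $\mathbb E_s|\zeta_{l,s}|^3\le Cq_s^{3/2}$. Hence $\mathbb E_s[|\zeta_{l,s}|^2\mathbf 1_{|\zeta_{l,s}|>x}]\le C\min(q_s,q_s^{3/2}/x)$, which implies Lindeberg's condition.

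By the ergodic theorem and the martingale invariance principle (Ethier and Kurtz, 1986, section 7.1), the process $-\gamma\sqrt{\rho_l}\sum_{0\le s<t/\varepsilon_l}\zeta_{l,s}$ converges to Brownian motion with covariance $\gamma\bar\Sigma/S$. These martingales are bounded in $L^2$. Any joint limit is therefore a martingale in the filtration generated by itself and $Y(0)$, and Lévy's characterization gives independence.

Since $\mathbb E|r_{l,0}|\to0$, the term in $r$ in (2) vanishes in the limit. Also, locally uniformly in probability,
$$\varepsilon_l\sum_{0\le s<t/\varepsilon_l}K_s\to t\bar K,\qquad \varepsilon_l\sum_{0\le s<t/\varepsilon_l}\|K_s\|\to t\,\mathbb E\|K_0\|.$$
The second limit and Gronwall's inequality make $Y^l$ tight, with continuous limit points. Approximating these by step functions, the first limit identifies the drift as $-\int\bar KY\,dt$. ∎

**Proof of Theorem 1, except its last sentence.** Since $\|v_0\|<\infty$, we have $y_{l,0}-w_{l,0}\to0$.

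Assume (ii). Along a subsequence, Lemma 5 yields a solution of (4) whose law at time $t$ does not depend on $t$. Suppose a unit vector $f$ satisfies $\bar Kf=\lambda f$ with $\lambda\le0$. Then $f^\intercal Y(t)$ is $e^{-\lambda t}f^\intercal Y(0)$ plus an independent Gaussian of variance at least $t\gamma f^\intercal\bar\Sigma f/S$. This family is not tight as $t\to\infty$, a contradiction. Hence (i) holds.

Assume (i). By (6), $\mathbb E|\hat y_{l,0}|^2=O(1)$. Equation (10) and Lemma 2 then give $\mathbb E[|e_{l,0}|/R]=O(1)$. So the whole sequence $(y_{l,0})$ is tight, which proves (ii). Every limit in Lemma 5 is stationary, and (4) has the unique invariant law $\mathcal N(0,V)$. ∎

## Appendix D: The Global Displacement

**Reduction to the averaged process.** Suppose the steady state has order $p$ and $\bar K\succ0$. The vector $\phi_t$, the difference $y_t-W_t$ and the finitely many modes below shell $j_0$ are stationary with finite norm. They contribute $O_{\mathbb P}(1)$ to $\Delta_n$.

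Fix $L\ge1$. Lemma 3, applied at times $0$ and $n$, shows that the shells with $2^j\le Ln$ contribute $o_{\mathbb P}(n^{c_p/2})$ to $e_n-e_0$. By Lemma 4, the other shells contribute $O_*(L^{c_p/2-1}n^{c_p/2})$. Letting $L\to\infty$ gives
$$\|\Delta_n\|=\|\hat y_n-\hat y_0\|+o_{\mathbb P}(n^{c_p/2}). \tag{11}$$
Summing (8) over shells now gives
$$\|\Delta_n\|=O_{\mathbb P}(n^{c_p/2}). \tag{12}$$
The same sum shows that the modes outside $1/L\le n\rho_l\le L$ contribute a mean norm of at most $CL^{-\kappa}n^{c_p/2}$ to $\hat y_n-\hat y_0$.

**Proof of Theorem 2.** Here $p=1$ and $c_p=1/a$. By stationarity it suffices to treat $\Delta_n$. On the modes with $1/L\le n\rho_l\le L$, the increment $\hat y_n-\hat y_0$ equals $Z=\sum_sF_s\zeta_s$, where
$$F_{l,s}=-\gamma\sqrt{\rho_l}\,\big[(I-\varepsilon_l\bar K)^{n-1-s}\mathbf 1_{s<n}-(I-\varepsilon_l\bar K)^{-1-s}\mathbf 1_{s<0}\big].$$
For fixed $L$, we have $\sum_s\|F_s\|_\infty^2=O(1)$ and $\sum_s\|F_s\|_2^2=O(n^{1/a})$. So (7) gives
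$$\|Z\|^2=\frac1S\sum_s\operatorname{tr}(T_s\hat\Sigma_s)+O_{\mathbb P}(n^{1/(2a)}).$$

By Riemann summation over $l$, the functions $x\mapsto n^{1-1/a}T_{\lfloor nx\rfloor}$ converge almost everywhere. They are dominated by $C_Le^{-\kappa_L|x|}$, so they converge in $L^1(\mathbb R)$. Approximate the limit by step functions and apply the $L^1$ ergodic theorem. This replaces $\hat\Sigma_s$ by $\bar\Sigma$ at a cost of $o(n^{1/a})$ in mean.

The resulting sum is the mean squared increment of stationary autoregressions with noise covariance $\gamma\varepsilon_l\bar\Sigma/S$:
$$\frac1S\sum_s\operatorname{tr}(T_s\bar\Sigma)=\sum_l2\operatorname{tr}\big[(I-(I-\varepsilon_l\bar K)^n)V_l\big].$$
Here $V_l=(I-\varepsilon_l\bar K)V_l(I-\varepsilon_l\bar K)+\gamma\varepsilon_l\bar\Sigma/S$, so $V_l\to V$. Substitute $l=n^{1/a}x$ and let $n\to\infty$, then $L\to\infty$. With (11), we obtain
$$n^{-1/a}\|\Delta_n\|^2\to2\int_0^\infty\operatorname{tr}\big[(I-e^{-\gamma\Lambda x^{-a}\bar K})V\big]dx=2\,\Gamma(1-\tfrac1a)(\gamma\Lambda)^{1/a}\operatorname{tr}(\bar K^{1/a}V).$$
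Multiplying (3) by $\bar K^{1/a-1}$ and taking traces gives $2\operatorname{tr}(\bar K^{1/a}V)=\frac\gamma S\operatorname{tr}(\bar K^{1/a-1}\bar\Sigma)$. The limit is therefore $\mathcal D$. ∎

**Proof of the last sentence of Theorem 1.** On the modes $l\le N$, Lemma 3 replaces $W_0$ by $\hat y_0$ with an error of norm $o_{\mathbb P}(\sqrt N)$. By (8), the modes $l\le N/L$ contribute $O(N/L)$ to $\mathbb E\|\hat y_0\|^2$. For a unit vector $f$ and $N/L<l\le N$, repeat the preceding argument on the time scale $N^a$, with
$$F_{l,s}=-\gamma\sqrt{\rho_l}\,ff^\intercal(I-\varepsilon_l\bar K)^{-1-s}\mathbf 1_{s<0}.$$
It gives $\sum_l(f^\intercal\hat y_{l,0})^2=\sum_lf^\intercal V_lf+o_{\mathbb P}(N)$. Let $L\to\infty$ and polarize. ∎

**Proof of Theorem 3.** The upper bound is (12) with $p\uparrow\tau$.

For the lower bound, fix $\vartheta>0$ and choose $j$ with $2^j\asymp n^{1+\vartheta}$. Put $Z=\gamma H^{1/2}P_j\sum_{0\le s<n}\zeta_s$. Inequality (7) gives
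$$\|Z\|^2=\gamma^2d_jQ_n/S+O_{\mathbb P}\big(d_j\,n^{1/p}\,2^{-j/(2a)}\big),$$
and Lemma 4 gives
$$\|P_j(y_n-y_0)+Z\|^2=O_{\mathbb P}\big(d_j\,n^{1/p}\,(n2^{-j})^{2-1/p}\big).$$
Since $\tau>1/2$, we may take $p$ so close to $\tau$ that both errors are $o_{\mathbb P}(d_jn^{1/\tau-\delta})$ for all small $\delta>0$. The hypothesis on $Q_n$ and the tightness of $\|y_t-W_t\|$ then show that, with probability tending to one,
$$\|P_j(W_n-W_0)\|^2\ge n^{c-\vartheta-2\delta}.$$
This proves the lower bound. On the same event, $\|W_n-W_0\|_H^2\ge\kappa n^{c-1-2\vartheta-2\delta}$. The left side is tight by stationarity, so $c\le1$. ∎

## Appendix E: Existence of Steady States

We prove Proposition 2. Start from $W_0=v_0=0$, and write $\operatorname{avg}$ for $T^{-1}\sum_{t<T}\mathbb E$. In both cases $q_t\le C(1+\|W_t\|_H^2)$, so all second moments below are finite.

Let $P$ project on any set of modes. Expand $\|Py_{t+1}\|^2$ using (1), sum over $t$, and use $\sum_{t<T}\|Pv_t\|^2\le(1-\beta)^{-2}\sum_{t<T}\|Pg_t\|^2$. This gives
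$$2\operatorname{avg}\langle PW_t,\mathbb E_tg_t\rangle\le\gamma\,\frac{1+\beta}{1-\beta}\operatorname{avg}\|Pg_t\|^2. \tag{13}$$

**Boundedness.** Take $P=I$, so that $\langle W_t,\mathbb E_tg_t\rangle=\mathbb E_t[z^\intercal b]$.

In case (a), $b$ is bounded. Convexity of the population loss $\mathcal L$ gives $\mathbb E_t[z^\intercal b]\ge\mathcal L(W_t)-\mathcal L(0)$. With probability at least $1/2$, every class has teacher probability at least $\kappa$ and $|z|\ge\kappa\|W\|_H$. Some class always has loss at least $|z|_\infty$. Hence $\mathcal L(W)\ge\kappa'\|W\|_H$.

In case (b), $\mathbb E_t[z^\intercal b]\ge\frac\mu2\|W_t\|_H^2-C$. For small $\eta$, this absorbs the right side of (13).

In both cases, $\operatorname{avg}(\|W_t\|_H+q_t)\le C$ uniformly in $T$.

**Tightness.** In both cases $K_t$ and $J_t$ are bounded, and $K_t\succeq\psi(\|W_t\|_H)I$ for a positive nonincreasing function $\psi$. Let $P$ project on the modes $l>N$. Then (13) gives
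$$\operatorname{avg}\big[\psi(\|W_t\|_H)\,\|PW_t\|_H^2\big]\le C\|PU\|_H+C\sum_{l>N}\rho_l .$$
The right side tends to zero as $N\to\infty$. Also $\operatorname{avg}\|v_t\|^2\le C$, and balls of $\|\cdot\|$ are compact for $\|\cdot\|_H$. So the time-averaged laws of $(W_t,v_t,\phi_t)$ are tight, with $\|\cdot\|_H$ as the norm on the first two components.

The chain is Feller in this topology, because convergence of $W$ in $\|\cdot\|_H$ implies convergence of $z$ in $L^2$. The Krylov–Bogoliubov theorem gives an invariant law, and Fatou's lemma gives $\mathbb Eq_0<\infty$ under it. Almost every ergodic component is then a steady state of order 1, and $\bar K\succ0$ because $K_t\succ0$. In case (a), $\Sigma_t$ dominates the expected conditional covariance of the one-hot label given $z^*$, which is positive definite. ∎

## Appendix F: The Two-Branch Network

**The root of (5).** For $\alpha\in[1,2]$, the left side of (5) is convex in $\eta$. It equals $1$ with negative slope at $\eta=0$, and it exceeds $1$ at $\eta=2$. So the positive root is unique, lies below $2$, and is continuous in $\alpha$. It decreases strictly because $\|1-\eta\chi\|_{L^\alpha}$ increases strictly in $\alpha$.

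**Coefficients.** Direct calculation gives $b=(\phi x_0+\sin z-\sigma\epsilon)\cos z+\mu z$, and
$$K_t=\mu+e^{-2\|W_t\|_H^2},\qquad J_t=0,\qquad q_t\le C(1+\phi_t^2+\mu^2\|W_t\|_H^2).$$
Thus $K_t$ is bounded and positive. With $\chi_t=S^{-1}\sum_ix_{0,t,i}^2$, the linear branch obeys
$$\phi_{t+1}=(1-\eta\chi_t)\phi_t-\frac\eta S\sum_ix_{0,t,i}(\sin z_{t,i}-\sigma\epsilon_{t,i}). \tag{14}$$

**A steady state.** Fix $r_1\in(\alpha_*,\alpha_1)$ and $\mu\le1$. If $\eta=\eta(\alpha)$, let $r\in[r_1,\alpha)$. If $\eta<\eta(2)$, let $r=2$. In either case $\|1-\eta\chi\|_{L^r}<1$. Starting from zero, Minkowski's inequality in (14) gives $\sup_t\mathbb E|\phi_t|^r<\infty$.

Since $\eta\rho_lK_t\le1$, equation (2) gives, for every shell,
$$\mathbb E_t\|P_jW_{t+1}\|^2\le(1-\eta\mu2^{-j-1})\|P_jW_t\|^2+C\eta^2d_jq_t .$$
Put $M_T=\max_{t<T}\mathbb Eq_t^{r/2}$. Take the power $r/2$, use Jensen's inequality and subadditivity, and iterate. For $t\le T$ this yields
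$$\mathbb E\|P_jW_t\|_H^r\le C\mu^{-1}\,2^{j}\,(2^{-j}d_j)^{r/2}M_T\le C\mu^{-1}\,2^{j(1-r/\alpha_*)}M_T. \tag{15}$$
The bound is summable in $j$ because $r\ge r_1>\alpha_*$. Consequently
$$M_{T+1}\le C_{r,\eta}+C\mu^{r-1}M_T,$$
where $C$ is uniform over $r\in[r_1,2]$ and $\eta<2$. For $\mu$ small enough that $C\mu^{r_1-1}\le1/2$, the sequence $M_T$ is bounded.

Inequality (15) then gives tightness in $\|\cdot\|_H$. As in appendix E, we obtain an ergodic steady state with $\mathbb Eq_0^{r/2}<\infty$ for every permitted $r$. For $\eta<\eta(2)$, Theorem 2 applies. For $\eta=\eta(\alpha)$, it remains to check the hypothesis on $Q_n$ in Theorem 3, with $\tau=\alpha/2$.

**Spikes.** Fix $\alpha'>\alpha$ and let $\Pi_m=\prod_{t<m}|1-\eta\chi_t|$. There are $m$ and $u\ge4$ such that
$$\mathbb P(\Pi_m\ge u)\ge2(u/2)^{-\alpha'}.$$
Otherwise the moments of $\Pi_m$ of any order in $(\alpha,\alpha')$ would be bounded in $m$, whereas they grow exponentially.

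Iterate (14) over $m$ steps. Since $|\sin z|\le1$, the additive remainder is bounded by a function of the variables $x_0$ and $\epsilon$ in those batches alone. Hence there is an $L\ge1$ such that, whenever $|\phi_t|\ge L$,
$$\mathbb P_t\big(|\phi_{t+m}|\ge(u/2)|\phi_t|\big)\ge(u/2)^{-\alpha'}.$$
From any state, the Gaussian label noise in (14) gives $\mathbb P_t(|\phi_{t+1}|\ge L)\ge\kappa$. Iterating, we find that from any state $|\phi|$ exceeds $N\ge2$ within $C\log N$ steps with probability at least $\kappa N^{-\alpha'}$.

Take $N=n^{1/\alpha'-\delta}$ and make order $n/\log n$ successive trials. With probability tending to one, there is a first time $t\in[0,n)$ at which $|\phi_t|\ge N$. Given the past, $z_{t,1}$ and $\epsilon_{t,1}$, the variable $b_{t,1}$ is Gaussian with standard deviation $|\phi_t\cos z_{t,1}|$. For a centered Gaussian $z$ of any variance, $\mathbb P(|\cos z|\le x)\le Cx$. Therefore $|b_{t,1}|\ge Nn^{-\delta}$ with probability tending to one, and on this event $Q_n\ge n^{2/\alpha'-4\delta}/S$.

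Since $\alpha'>\alpha$ and $\delta>0$ are arbitrary, Theorem 3 applies. This proves Theorem 4. ∎

## References

- Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.
- Baity-Jesi, M., et al. (2018). Comparing dynamics: deep neural networks versus glassy systems. *ICML*.
- Ben Arous, G., Gheissari, R., and Jagannath, A. (2022). High-dimensional limit theorems for SGD: effective dynamics and critical scaling. arXiv:2206.04030.
- Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability*, 1.
- Chaudhari, P. and Soatto, S. (2018). Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. *ICLR*.
- Chen, G., Qu, C. K., and Gong, P. (2020). Anomalous diffusion dynamics of learning in deep neural networks. arXiv:2009.10588.
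- Collins-Woodfin, E., Paquette, C., Paquette, E., and Seroussi, I. (2023). Hitting the high-dimensional notes: an ODE for SGD learning dynamics on GLMs and multi-index models. Preprint.
- Damek, E. and Mentemeier, S. (2024). Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868.
- Derrida, B., Giacomin, G., Lacoin, H., and Toninelli, F. L. (2009). Fractional moment bounds and disorder relevance for pinning models. *Communications in Mathematical Physics*, 287.
- Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*, 44.
- Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.
- Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. *Journal of Econometrics*, 14.
- Gürbüzbalaban, M., Şimşekli, U., and Zhu, L. (2021). The heavy-tail phenomenon in SGD. *ICML*. arXiv:2006.04740.
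- Hennick, M. and De Baerdemacker, S. (2025). Almost Bayesian: the fractal dynamics of stochastic gradient descent. arXiv:2503.22478.
- Hoffer, E., Hubara, I., and Soudry, D. (2017). Train longer, generalize better. *NeurIPS*.
- Ignashin, I., et al. (2026). Why SGD is not Brownian motion: a new perspective on stochastic dynamics. arXiv:2605.22644.
- Junk, S. (2022). Fluctuations of partition functions of directed polymers in weak disorder beyond the $L^2$-phase. arXiv:2202.02907.
- Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131.
- Khasminskii, R. Z. (1966). On stochastic processes defined by differential equations with a small parameter. *Theory of Probability and Its Applications*, 11.
- Kunin, D., Sagastuy-Brena, J., Gillespie, L., Margalit, E., Tanaka, H., Ganguli, S., and Yamins, D. L. K. (2021). The limiting dynamics of SGD: modified loss, phase space oscillations, and anomalous diffusion. arXiv:2107.09133.
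- Lenglart, E. (1977). Relation de domination entre deux processus. *Annales de l'Institut Henri Poincaré B*, 13.
- Li, Z., Wang, T., and Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*. arXiv:2110.06914.
- Mandt, S., Hoffman, M., and Blei, D. (2016). A variational analysis of stochastic gradient algorithms. *ICML*.
- Saad, D. and Solla, S. A. (1995). On-line learning in soft committee machines. *Physical Review E*, 52.
- Velikanov, M., Kuznedelev, D., and Yarotsky, D. (2023). A view of mini-batch SGD via generating functions. *ICLR*. arXiv:2206.11124.
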